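# Sharp Momentum Thresholds for Adaptive Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive stochastic mirror descent (AdMD) takes an Adam-style step in the dual space of a mirror map. Its known $O(T^{-1/2})$ rate for convex objectives requires bounded iterates and a momentum parameter $\beta_1$ that decays to zero. We remove both requirements and determine how large $\beta_1$ can be. If the curvature of the mirror map is Hölder continuous of order $\nu\in[0,\frac12]$, a proper stepsize gives average regret $O\big(T^{-1/2}+((1-\beta_1)T)^{-1/(2-2\nu)}\big)$. The objective may be nonsmooth, and the stochastic gradients need only have bounded second moments. For every $\nu$ we prove a matching lower bound over all constant stepsizes. We also characterize individual mirror maps: a smooth and strongly convex coordinatewise map keeps the rate $O(T^{-1/2})$ with $\beta_1=1-T^{-\nu}$, $\nu>0$, if and only if $\nu\le\frac12$ and its Hessian is Hölder continuous of order $\nu$.**

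***Index Terms*—Adam, mirror descent, momentum, convex stochastic optimization, lower bounds.**

## I. Introduction

Adam [2] averages past gradients and rescales each coordinate by a running second moment. In practice the averaging parameter $\beta_1$ is close to one, whereas the early convex analyses let it tend to zero [2], [3]. Later work showed that this decay is unnecessary in Euclidean geometry [4]–[7].

Mirror descent [8], [9] replaces the Euclidean geometry by that of a convex function $\Psi$, called the mirror map. Hu, Liu, Ji and Lei [1] combined it with Adam to obtain AdMD. Their main result for convex objectives [1, Theorems 1 and 2] is an $O(T^{-1/2})$ bound on the average regret. It assumes bounded iterates and $\beta_{1,t}=ct^{-1/2}$. They note that this choice does not explain practice, and they reach large momentum only for smooth objectives, where they bound the gradient norm.

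In this paper we study large momentum for general convex objectives. The amount that AdMD tolerates is decided by the regularity of the mirror map. Our results are as follows.

(1) For every mirror map under consideration, AdMD attains the optimal rate $O(T^{-1/2})$ with any fixed $\beta_1<1$, with no bound assumed on the iterates. If the curvature of the map is Hölder continuous of order $\nu\le\frac12$, the rate persists up to $\beta_1=1-T^{-\nu}$. For the entropy-type maps this allows $\beta_1=1-T^{-1/2}$.

(2) The dependence of our bound on $\beta_1$, the stepsize and $T$ is sharp for every $\nu$. For each smooth and strongly convex map, the Hölder condition is also necessary. In particular, the sparsity-inducing map used in [1] has best rate $\Theta(T^{-1/4})$ at $\beta_1=1-T^{-1/2}$.

**Outline.** Section II describes the algorithm and gives the upper bounds. Section III gives the lower bounds and the characterization. Section IV compares them with earlier work, and Section V concludes. All proofs are in the appendix.

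## II. Adaptive Stochastic Mirror Descent

**Notations.** We write $[d]=\{1,\dots,d\}$ and $\mathbf x_t=(x_{t,j})_{j\in[d]}$. Products, quotients and scalar functions of vectors act coordinatewise. $\mathbb E_t$ denotes expectation given the first $t$ stochastic gradients. We write $A\asymp B$ if $A/B$ lies between two positive constants.

### A. The algorithm

Given deterministic $\mathbf w_1,\mathbf m_0,\mathbf v_0$, AdMD draws a stochastic gradient $\mathbf g_t$ at $\mathbf w_t$ and sets

$$
\begin{aligned}
\mathbf m_t&=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\\
\mathbf v_t&=\beta_{2,t}\mathbf v_{t-1}+(1-\beta_{2,t})\mathbf g_t^2,\\
\nabla\Psi(\mathbf w_{t+1})&=\nabla\Psi(\mathbf w_t)-\eta_t\,\mathbf m_t/\sqrt{\mathbf v_t}.
\end{aligned}\tag{1}
$$

*Assumption 1:* $\Psi(\mathbf w)=\sum_jJ(w_j)$, where $J$ is differentiable and $\sigma$-strongly convex on an open interval $I$, and $J'(I)=\mathbb R$.

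The last condition makes (1) solvable. We put $\phi=(J')^{-1}$ and $\boldsymbol\theta_t=\nabla\Psi(\mathbf w_t)$. Then $\mathbf w_t=\phi(\boldsymbol\theta_t)$, and $\phi$ is increasing and $\sigma^{-1}$-Lipschitz. We extend $J$ to $\bar I$ by its limits and write $D_J(x,y)=J(x)-J(y)-J'(y)(x-y)$.

*Assumption 2:* The objective $f$ is convex on a convex set $\Omega\subset\bar I^d$ containing the iterates, for instance $\Omega=\bar I^d$. It has a minimizer $\mathbf w^*$ with $\Psi(\mathbf w^*)<\infty$. Moreover,

$$\mathbf q_t:=\mathbb E_{t-1}[\mathbf g_t]\in\partial f(\mathbf w_t),\qquad \mathbb E_{t-1}[g_{t,j}^2]\le G^2,\quad j\in[d].$$

*Assumption 3:* $\|\mathbf m_0\|_\infty\le G$ and $\min_jv_{0,j}\ge c_0^2>0$. The sequence $\beta_{2,t}\in[\frac12,1]$ is nondecreasing, and $\sum_{t\ge1}(1-\beta_{2,t})\le1$.

Assumption 3 concerns only choices made by the user. The bound on $\mathbf v_0$ takes the place of [1, Assumption 2]. Both second-moment schedules of [1] are covered. One is $\beta_{2,t}=1-T^{-1}$ for $t\le T$, continued by $1$ afterwards. The other, with its index shifted by one, is $\beta_{2,t}=1-(t+1)^{-2}$.

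As in [1], we measure performance by the average regret

$$R_T=\frac1T\sum_{t=1}^TF_t,\qquad F_t=\mathbb E[f(\mathbf w_t)-f(\mathbf w^*)].$$

### B. Convergence of AdMD with large momentum

*Definition 1:* Let $0<\nu\le\frac12$. The map $\Psi$ is **$\nu$-regular** if $\phi\in C^1$ and, for some $H\ge1$,

$$|\phi'(s')-\phi'(s)|\le H|s'-s|^\nu\,\phi'(s)\quad\text{whenever }|s'-s|\le1.\tag{2}$$

Every map satisfying Assumption 1 is called $0$-regular, with $H=1$.

*Example 1:* Items 1) and 2) contain the six maps listed in [1].

1) The maps with $J(u)=u^2/2$, $\;u\ln u$, $\;-\ln u$, $\;u\ln u+(1-u)\ln(1-u)$ and $-\sqrt{1-u^2}$ are $\frac12$-regular. The second and third are strongly convex only on bounded intervals, so we continue them beyond $u=1$ by their second-order Taylor polynomials. This does not alter a run that stays in $(0,1]^d$, as is supposed in [1].

2) The map $\Psi^{(\epsilon)}$ has $J'(u)=u+\max\{-1,\min\{1,u/\epsilon\}\}$. It is only $0$-regular.

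3) For $0<\nu\le\frac12$, let $\Psi^{[\nu]}$ be a map with $\phi'(s)=1+\min\{s_+,1\}^\nu$. It is $\nu$-regular.

We set $\alpha_t=1-\beta_{1,t}\in(0,1]$ and $r_t=\eta_t/\alpha_{t+1}$. The schedules are deterministic and satisfy

$$\eta_t\text{ and }r_t\text{ are nonincreasing},\qquad 0\le\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\le1,\qquad r_1\le r_*:=\frac{c_0}{2G(24H)^2}.\tag{3}$$

Define $\chi_\nu(r)=r^{1/(1-2\nu)}$ for $\nu<\frac12$, and $\chi_{1/2}=0$. Finally, let

$$e_t=\eta_t+\chi_\nu(r_t),\qquad U_t=\mathbb E\sum_{j=1}^d\sqrt{v_{t-1,j}}\,D_J(w_j^*,w_{t,j}),\qquad \bar U_T=\max_{t\le T+1}U_t.$$

*Theorem 1:* Suppose that Assumptions 1–3 and (3) hold and that $\Psi$ is $\nu$-regular, $0\le\nu\le\frac12$. Then

$$R_T\le C\Big(\frac{d+\bar U_T}{\eta_TT}+\frac dT\sum_{t=1}^Te_t\Big),\tag{4}$$

$$\bar U_T\le C\Big(U_1+d+d\sum_{t=1}^T\eta_te_t\Big),\tag{5}$$

where $C$ depends only on $\sigma,G,c_0,H,\nu$.

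The constant does not depend on the momentum. Inequality (5) replaces the hypothesis of bounded iterates.

*Corollary 1:* Let Assumptions 1–3 hold and let $\Psi$ be $\nu$-regular.

(a) If $\beta_{1,t}\equiv1-\alpha$ and $\eta_t\equiv\eta\le r_*\alpha$, then

$$R_T\le C(U_1+d)\Big(\frac1{\eta T}+\eta+\chi_\nu(\eta/\alpha)\Big).\tag{6}$$

For $\alpha\ge1/T$, the choice $\eta=r_*\min\{T^{-1/2},\,T^{-1}(\alpha T)^{1/(2-2\nu)}\}$ gives

$$R_T\le C(U_1+d)\Big(T^{-\frac12}+(\alpha T)^{-\frac1{2-2\nu}}\Big).\tag{7}$$

Thus $R_T=O(T^{-1/2})$ for each fixed $\beta_1<1$, and also uniformly over $0\le\beta_1\le1-T^{-\nu}$.

(b) Fix $\beta\in[0,1)$. Let $\beta_{1,t}=\max\{\beta,1-t^{-\nu}\}$ and $\eta_t=\eta_1t^{-1/2}$ with $\eta_1\le(1-\beta)r_*/2$. Then $R_T=O(T^{-1/2}\log T)$. If the distances $D_J(w_j^*,w_{t,j})$ are uniformly bounded, as in the proof of [1, Theorem 1], then $R_T=O(T^{-1/2})$.

The main step is to bound

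$$P_t=\mathbb E\langle\mathbf m_t,\mathbf w_t-\mathbf w_{t+1}\rangle\ge0,$$

which enters the regret with the large weight $1/\alpha_t$.

*Lemma 1:* Under the conditions of Theorem 1, there are numbers $0\le V_t\le F_t+Cd$ such that

$$\tfrac12P_t\le V_t-V_{t+1}+Cd\big(\alpha_{t+1}e_t+1-\beta_{2,t+1}\big).\tag{8}$$

For $\nu>0$, we form $V_t$ by adding to $F_t$ the expected kinetic energies

$$K_{t,j}=G\big[\phi(\theta_{t,j}+h_{t,j})-\phi(\theta_{t,j})\big],\qquad h_{t,j}=\frac{r_t\min\{m_{t,j}^2,4G^2\}}{2G\sqrt{v_{t,j}}}.\tag{9}$$

Formula (9) averages $\phi'$ over a window of length proportional to $m^2$. The variation of $\phi'$ then costs a term of order $|m|^{1+2\nu}$, against a decrease of order $m^2$. This is the source of the critical exponent $\frac12$.

## III. Lower Bounds for Mirror Maps with Lipschitz Continuous Gradient

In this section $I=\mathbb R$ and $J'$ is also $L$-Lipschitz, as in [1, Theorem 4]. All difference quotients of $\phi$ then lie in $[1/L,1/\sigma]$. We run AdMD with $\beta_{1,t}\equiv1-\alpha$, $\eta_t\equiv\eta$, $\mathbf m_0=\mathbf 0$, $\mathbf v_0=\mathbf 1$, and any $\beta_{2,t}$ allowed by Assumption 3.

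*Definition 2:* Fix $G\ge4\cdot10^4L/\sigma$. The worst-case regret $W_T(\alpha,\eta)$ is the supremum of $R_T$ over all problems that satisfy Assumption 2 with $\Omega=\mathbb R^d$, $d\le7$ and $\|\mathbf w_1-\mathbf w^*\|_{\ell^2}\le1$.

The lower bounds depend on the second differences of $\phi$,

$$\omega(h)=\sup_{s\in\mathbb R}|\phi(s+h)+\phi(s-h)-2\phi(s)|.$$

A large second difference can supply the energy that momentum dissipates, so that AdMD cycles forever.

*Lemma 2:* There is $c_1\in(0,10^{-4}]$, depending only on $\sigma$ and $L$, with the following property. Let $N\ge1$ be an integer with $h:=\eta\alpha N^2/3\le c_1$. Suppose that

$$\text{(i) }\ \alpha N^2\le c_1\qquad\text{or}\qquad\text{(ii) }\ \omega(h)\ge10^4\alpha Nh/\sigma.$$

Then some problem in Definition 2, with polyhedral $f$ and exact subgradients, has $f(\mathbf w_t)-f(\mathbf w^*)\ge h/(2L)$ for every $t\ge1$.

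*Theorem 2:* Let $T\ge1$, $\alpha\in(0,1]$ and $\eta>0$.

(a) There is $c=c(\sigma,L)>0$ such that

$$W_T(\alpha,\eta)\ge c\min\Big\{1,\ \frac1{\eta T}+\eta+\frac1{\alpha T}\Big\}.\tag{10}$$

(b) Suppose that $\omega(h)\ge\lambda h^{1+\nu}$ on $(0,1]$ for some $\lambda>0$ and $0\le\nu<\frac12$. Then there is $c=c(\sigma,L,\lambda,\nu)>0$ such that

$$W_T(\alpha,\eta)\ge c\min\{1,\chi_\nu(\eta/\alpha)\}.\tag{11}$$

Hence all three terms in (6) are needed.

*Corollary 2:* Let $\Psi$ be $\Psi^{(\epsilon)}$ if $\nu=0$, $\Psi^{[\nu]}$ if $0<\nu<\frac12$, and any $\frac12$-regular map of this section if $\nu=\frac12$. Uniformly over $1/T\le\alpha\le1$,

$$\inf_{\eta>0}W_T(\alpha,\eta)\asymp T^{-\frac12}+(\alpha T)^{-\frac1{2-2\nu}}.$$

The next theorem shows that the regularity condition is necessary for each individual map.

*Theorem 3:* Let $J$ be strongly convex with Lipschitz derivative, and let $\nu>0$. The following statements are equivalent.

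(a) $\inf_{\eta>0}W_T(T^{-\nu},\eta)=O(T^{-1/2})$.

(b) $\nu\le\frac12$, and $J''$ exists and is Hölder continuous of order $\nu$ on $\mathbb R$.

*Remark 1:* For smooth objectives, [1, Theorem 4] uses $\beta_1=1-T^{-1/2}$ and $\eta=\eta_1T^{-1/2}$. By (6), this choice with $\eta_1\le r_*$ is also optimal for nonsmooth convex objectives under the five maps in item 1) of Example 1. For $\Psi^{(\epsilon)}$, (11) gives $W_T\ge c\min\{1,\eta_1\}$, so the worst-case regret does not tend to zero.

## IV. Discussions and Comparisons

The closest result is [1, Theorem 2]. Corollary 1(a) obtains its rate for the same algorithm without decaying momentum or bounded iterates. Corollary 1(b) keeps its stepsize decay and its boundedness hypothesis, and lets the momentum increase to one when $\nu>0$. Dropping boundedness has a price: the constant in (5) contains the factor $\exp(2G^2/c_0^2)$. This factor is at most $e^2$ if one initializes with $c_0\ge G$.

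Alacaoglu et al. [4] proved $O(\sqrt T)$ regret with constant $\beta_1$ for Euclidean Adam-type methods, with a factor $(1-\beta_1)^{-1}$ in the bounds. Our inequality (15) is their decomposition, and the case $\nu=0$ of (4) largely adapts their argument. Balseiro et al. [10] proved regret bounds for non-adaptive mirror descent with moving averages of gradients. Corollary 2 shows that a loss of $(1-\beta_1)^{-1/2}$ is unavoidable for general maps, even with a fixed objective and exact subgradients. Theorem 1 shows how regularity removes this loss.

In Euclidean geometry, momentum close to one is covered by the analyses of Yang et al. [5], Mai and Johansson [6] and Tao et al. [7]. Lemma 1 is a counterpart of the energy inequality in [6, Lemma 3.1], where the kinetic energy is quadratic. The new ingredient is (9), which handles variable curvature.

For Bregman methods, Ding and Toh [11] proved asymptotic convergence on nonsmooth problems when $1-\beta_{1,t}$ and the stepsize decay at the same rate. Qiu et al. [12] studied random reshuffling under a condition that bounds curvature ratios on sets of bounded dual diameter. Condition (2) is a Hölder refinement of that type of assumption. To our knowledge, the rates (7) for $0<\nu<\frac12$, their lower bounds and Theorem 3 are new even for non-adaptive mirror descent with momentum, which is the case $\beta_{2,t}\equiv1$.

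The use of cycles as counterexamples for momentum comes from work on the Euclidean heavy-ball method [13], [14]. Our main cycle is sustained by the mirror map, and it is reached from zero initial momentum. It also differs from the examples in [3], which exploit fluctuations of $\mathbf v_t$: on our cycle $\mathbf v_t$ is constant. The last step in the proof of Theorem 3 is the classical passage from second differences to Hölder derivatives [15].

## V. Concluding Remarks and Future Research

We have determined how the convex rate of AdMD depends on its momentum, and shown that the answer is governed by the Hölder exponent of the curvature of the mirror map.

Several questions remain. Our lower bounds concern constant parameters and the objective values at the iterates, so they do not cover varying stepsizes or the value at the averaged iterate. Our upper bounds concern the update (1), which contains no projection or normalization. It would be useful to extend (9) to such constraints and to non-separable maps, and to find the corresponding thresholds for strongly convex objectives.

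## Appendix

### A. Useful Lemmas

*Lemma 3:* Assumption 3 implies $\prod_t\beta_{2,t}\ge\frac14$ and $v_{t,j}\ge c_0^2/4$. If Assumption 2 and (3) also hold, then

$$\mathbb E\,m_{t,j}^2\le G^2,\qquad \mathbb E\big[m_{t,j}^2\mathbf 1\{|m_{t,j}|>2G\}\big]\le8\alpha_{t+1}G^2.$$

*Proof:* The first two claims follow from $1-x\ge4^{-x}$ on $[0,\frac12]$, and the third from Jensen's inequality.

For the last, drop $j$ and let $\zeta_0=0$ and $\zeta_t=(1-\alpha_t)\zeta_{t-1}+\alpha_t(g_t-q_t)$. Then $\mathbb E\zeta_t^2\le(1-\alpha_t)^2\mathbb E\zeta_{t-1}^2+\alpha_t^2G^2$. By (3), $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$ and $\alpha_t\le2\alpha_{t+1}$. Induction gives $\mathbb E\zeta_t^2\le\alpha_tG^2\le2\alpha_{t+1}G^2$. The difference $m_t-\zeta_t$ is a convex combination of $m_0,q_1,\dots,q_t\in[-G,G]$. So $|m_t|>2G$ implies $|m_t|\le2|\zeta_t|$. ■

*Lemma 4:* Let $p_k\in\{\pm1\}$ be $6$-periodic, and let $Y$ be a $6$-periodic $C^1$ function with $Y''=-6p_k$ on $(k,k+1)$. For an integer $N\ge1$ and $t\in\mathbb Z$, put

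$$\mu=\alpha N,\quad h=\frac{\eta\mu N}3,\quad\tau_t=\frac{t+1/2}N,\quad g_t=p_{\lfloor t/N\rfloor},\quad m_t=\alpha\sum_{i\ge0}(1-\alpha)^ig_{t-i}.$$

Then $|m_t|\le6\mu$. Moreover, there is a $6$-periodic function $Z$ such that $Z-Y$ is $108\mu$-Lipschitz, $|Z-Y|\le324\mu$, and for every $s\in\mathbb R$ the sequence

$$\theta_t=s+\frac h2\Big(Z(\tau_t)+\frac{3g_t}{4N^2}\Big)\tag{12}$$

satisfies

$$\theta_{t+1}=\theta_t-\eta m_t,\qquad\frac{\theta_{t-1}+\theta_t}2=s+\frac h2Z(t/N).\tag{13}$$

*Proof:* A $6N$-periodic sequence with mean zero and increments bounded by $\delta$ is bounded by $3N\delta$. Since $Y'$ is periodic, $g_t$ and $m_t$ have mean zero. Also $|m_t-m_{t-1}|\le2\alpha$, so $|m_t|\le6\mu$.

Let $\bar m_t=-\frac\mu6Y'((t+1)/N)$. Then $\bar m_t-\bar m_{t-1}=\alpha g_t$. Its mean is zero because the trapezoidal rule is exact for $Y'$. Thus $\delta_t=m_t-\bar m_t$ has mean zero and increments $-\alpha m_{t-1}$, which gives $|\delta_t|\le18\mu^2$.

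Let $E$ be the continuous function with $E(0)=0$ and slope $-6\delta_t/\mu$ on $[\tau_t,\tau_{t+1}]$. It is $6$-periodic and $108\mu$-Lipschitz, hence bounded by $324\mu$. Put $Z=Y+E$. With $\tau=(t+1)/N$, we have exactly

$$Y(\tau_{t+1})+\frac{3g_{t+1}}{4N^2}=Y(\tau)+\frac{Y'(\tau)}{2N},\qquad Y(\tau_t)+\frac{3g_t}{4N^2}=Y(\tau)-\frac{Y'(\tau)}{2N}.$$

Subtracting these identities gives $\theta_{t+1}-\theta_t=-\eta\bar m_t-\eta\delta_t$. Averaging them gives the second part of (13). ■

### B. Proofs of main results

***Proof of Lemma 1:*** If $\nu=0$, Lemma 3 gives $P_t\le2\eta_tdG^2/(\sigma c_0)=Cd\,\alpha_{t+1}r_t$, and we take $V_t=0$.

Let $\nu>0$. Fix $t$ and a coordinate, drop the index $j$, and condition on $\mathbf g_1,\dots,\mathbf g_t$. Write

$$m=m_t,\quad q=q_{t+1},\quad\alpha=\alpha_{t+1},\quad\gamma=\eta_t/\sqrt{v_t},\quad\rho=\gamma/\alpha,\quad u=m_{t+1}-m=\alpha(g_{t+1}-m).$$

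By Lemma 3 and (3), $\rho\le2r_t/c_0$ and $G\rho\le(24H)^{-2}$. Let $h$ and $K$ be as in (9), and put

$$\tilde h=\frac\rho{2G}\min\{(m+u)^2,4G^2\},\qquad\tilde K=G[\phi(\theta_{t+1}+\tilde h)-\phi(\theta_{t+1})].$$

Both $h$ and $\tilde h$ lie in $[0,2G\rho]$. We have $\tilde K-K=I_1+I_2$, where

$$I_1=G[\phi(\theta_{t+1}+\tilde h)-\phi(\theta_{t+1}+h)],\qquad I_2=G\int_{\theta_t}^{\theta_{t+1}}[\phi'(s+h)-\phi'(s)]\,ds.$$

We shall bound

$$X=\mathbb E_t\tilde K-K+(q-m/2)(w_{t+1}-w_t).$$

*Case 1: $|m|>2G$.* Here $\tilde h\le h$, so $I_1\le0$. Since $0\le\phi'\le1/\sigma$,

$$X\le\frac\gamma\sigma\Big(2G|m|+\frac{m^2}2\Big)\le\frac{3\gamma m^2}{2\sigma}.$$

*Case 2: $|m|\le2G$.* By the mean value theorem, $w_{t+1}-w_t=-a\gamma m$ and $I_1=G\tilde a(\tilde h-h)$. Here $a=\phi'(\xi)$ with $\xi$ between $\theta_t$ and $\theta_{t+1}$, and $\tilde a=\phi'(\tilde\xi)$ with $\tilde\xi$ between $\theta_{t+1}+h$ and $\theta_{t+1}+\tilde h$. Condition (2) gives

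$$|I_2|\le aHG\gamma|m|h^\nu.$$

Since $h=\rho m^2/(2G)$,

$$G(\tilde h-h)\le\rho(mu+u^2/2),\qquad G|\tilde h-h|\le\rho(|mu|+u^2/2).$$

Also $\mathbb E_tu=\alpha(q-m)$ and $\mathbb E_tu^2\le9\alpha^2G^2$. Therefore

$$\mathbb E_t[Ga(\tilde h-h)]\le a\gamma m(q-m)+\frac{9\gamma\alpha G^2}{2\sigma}.$$

It remains to bound $Q=G|\tilde a-a||\tilde h-h|$.

- If $|m|\le\max\{|u|,2\alpha G\}$, we use $|\tilde a-a|\le1/\sigma$ and get $Q\le\frac{3\rho}{2\sigma}(u^2+4\alpha^2G^2)$.
- Otherwise $\tilde h\le4h$ and $\gamma|m|\le h$, so $|\tilde\xi-\xi|\le5h\le1$. Then (2) gives $Q\le\frac32aH(5h)^\nu\rho|m||u|$.

Adding the two bounds and using $\mathbb E_t|u|\le3\alpha G$, we obtain

$$\mathbb E_tQ\le\frac{39\gamma\alpha G^2}{2\sigma}+11aHG\gamma|m|h^\nu.$$

The terms containing $q$ cancel in $X$. With $y=|m|/G$ and $\Lambda=24H(G\rho)^\nu$, the estimates above give

$$X\le\frac{a\gamma G^2}2\big(\Lambda y^{1+2\nu}-y^2\big)+\frac{24\gamma\alpha G^2}\sigma.$$

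If $\nu=\frac12$, then $\Lambda\le1$ and the bracket is nonpositive. If $\nu<\frac12$, the bracket is positive only for $y<\Lambda^{1/(1-2\nu)}$, so it is at most $\Lambda^{2/(1-2\nu)}=C\rho^{2\nu/(1-2\nu)}$.

Since $\gamma=\alpha\rho$, Cases 1 and 2 and Lemma 3 yield

$$\mathbb EX\le C\alpha_{t+1}\big(\eta_t+\chi_\nu(r_t)\big)=C\alpha_{t+1}e_t.\tag{14}$$

Next, $r_{t+1}/\sqrt{v_{t+1}}\le\rho\beta_{2,t+1}^{-1/2}\le\rho(2-\beta_{2,t+1})$. Hence

$$K_{t+1}\le\tilde K+\frac{2G^2\rho}\sigma(1-\beta_{2,t+1}),\qquad0\le K_t\le\frac{2G^2\rho}\sigma\le C.$$

Set $V_t=F_t+\sum_j\mathbb EK_{t,j}$. By convexity, $f(\mathbf w_{t+1})-f(\mathbf w_t)\le\langle\mathbf q_{t+1},\mathbf w_{t+1}-\mathbf w_t\rangle$. Summing (14) over the coordinates proves (8). ■

***Proof of Theorem 1:*** The iterates are square integrable by Lemma 3. Put $B_t=\mathbb E\langle\mathbf m_t,\mathbf w_{t+1}-\mathbf w^*\rangle$. Take the inner product of $\alpha_t\mathbf g_t=\mathbf m_t-(1-\alpha_t)\mathbf m_{t-1}$ with $\mathbf w_t-\mathbf w^*$. Convexity gives

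$$\alpha_tF_t\le B_t-(1-\alpha_t)B_{t-1}+P_t.\tag{15}$$

The three-point identity for $D_J$ and (1) give

$$\sqrt{v_{t,j}}\big[D_J(w_j^*,w_{t,j})-D_J(w_j^*,w_{t+1,j})\big]\ge\eta_tm_{t,j}(w_{t+1,j}-w_j^*).$$

By Jensen's inequality and Lemma 3, $\mathbb E_{t-1}\sqrt{v_{t,j}}\le(1+\varepsilon_t)\sqrt{v_{t-1,j}}$, where $\varepsilon_t=2(1-\beta_{2,t})G^2/c_0^2$. Thus every $U_t$ is finite, and

$$U_{t+1}\le(1+\varepsilon_t)U_t-\eta_tB_t,\qquad\sum_t\varepsilon_t\le2G^2/c_0^2.\tag{16}$$

Strong convexity gives $U_t\ge\frac{c_0\sigma}4\mathbb E\|\mathbf w_t-\mathbf w^*\|_{\ell^2}^2$. Since $F_t\le\mathbb E\langle\mathbf q_t,\mathbf w_t-\mathbf w^*\rangle$, Young's inequality yields

$$F_t+V_t+|B_{t-1}|\le C(d+U_t).\tag{17}$$

We first prove (5). Let $\pi_{s,t}=\prod_{i=s+1}^t(1-\alpha_i)$. Iterating (15) and using $F_t\ge0$, we get

$$-B_t\le\pi_{1,t}|B_0|+\sum_{s=1}^t\pi_{s,t}P_s.$$

Moreover, $\sum_{t\ge s}\eta_t\pi_{s,t}=\sum_{t\ge s}r_t(\pi_{s,t}-\pi_{s,t+1})\le r_s$. Iterating (16) therefore gives

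$$\bar U_T\le e^{2G^2/c_0^2}\Big(U_1+r_1|B_0|+\sum_{t=1}^Tr_tP_t\Big).$$

Multiply (8) by the nonincreasing weights $r_t$ and sum. This gives

$$\sum_{t=1}^Tr_tP_t\le2r_1V_1+Cd\Big(r_1+\sum_{t=1}^T\eta_te_t\Big).$$

Together with (17), this proves (5).

For (4), we divide (15) by $\alpha_t$ and sum:

$$\sum_{t=1}^TF_t\le\sum_{t=0}^{T-1}B_t+\sum_{t=1}^T\frac{B_t-B_{t-1}}{\alpha_t}+\sum_{t=1}^T\frac{P_t}{\alpha_t}.$$

For positive nondecreasing weights $\lambda_t$, summation by parts gives $|\sum_{t\le n}\lambda_t(x_t-x_{t+1})|\le2\lambda_n\max_{t\le n+1}|x_t|$. We apply this to each sum, using (17) and $1\le1/\alpha_T\le r_*/\eta_T$. By (16), the first sum is at most $C(d+\bar U_T)/\eta_T$. The second obeys the same bound. By (8), the third is at most $C(d+\bar U_T)/\eta_T+Cd\sum_{t\le T}e_t$. ■

***Proof of Corollary 1:*** For (a), condition (3) holds, and substituting (5) into (4) gives (6). The stated stepsize satisfies $\eta/\alpha\le r_*(\alpha T)^{-(1-2\nu)/(2-2\nu)}\le r_*$. Inserting it in (6) gives (7).

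For (b), the sequence $1/\alpha_t=\max\{(1-\beta)^{-1},t^\nu\}$ has increments in $[0,1]$, and $(t+1)^\nu t^{-1/2}$ is nonincreasing. So (3) holds. We have $r_t=O(t^{\nu-1/2})$ and hence $e_t=O(t^{-1/2})$. Now (4) gives $R_T=O((d+\bar U_T)T^{-1/2})$, and (5) gives $\bar U_T=O(\log T)$. If the Bregman distances are bounded, then $\bar U_T=O(1)$ because $\mathbb Ev_{t,j}\le\max\{v_{0,j},G^2\}$. ■

***Proof of Lemma 2:*** Put $\beta=1-\alpha$ and $\mu=\alpha N$. Since $\omega(h)\le h/\sigma$, either hypothesis implies $\mu\le10^{-4}$. In Lemma 4, $Z-Y$ is then bounded by $0.04$ and has Lipschitz constant below $0.02$.

From the sequences of Lemma 4 we form vectors in $\mathbb R^6$, indexed by $j=0,\dots,5$:

$$\hat g_{t,j}=g_{t+jN},\qquad\hat m_{t,j}=m_{t+jN},\qquad\hat x_{t,j}=\phi(\theta_{t+jN}).$$

In Steps 1 and 2 we choose $p$, $Y$, $s$ and a polyhedral convex function $f_0\ge0$. This function is $1$-Lipschitz for $\|\cdot\|_{\ell^1}$, vanishes at $\mathbf x^*=\phi(s)\mathbf 1$, and satisfies

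$$\hat{\mathbf g}_t\in\partial f_0(\hat{\mathbf x}_t),\qquad f_0(\hat{\mathbf x}_t)\ge h/(2L)\qquad\text{for all }t.\tag{18}$$

In both steps $|Y|\le27/4$, so $|\theta_t-s|\le4h$. Step 3 leads AdMD onto this orbit.

*Step 1: the orbit under (i).* Take $p=(1,1,1,-1,-1,-1)$ and $s=0$. Let $Y(\tau)=3\tau(3-\tau)$ on $[0,3]$ and $Y(\tau+3)=-Y(\tau)$. Then $g_tY(\tau_t)\ge2/N>324\mu$, so $\theta_t$ has the sign of $g_t$. For each $t$, one of the points $\tau_t+j$ lies in $[1,2]$ modulo $6$, where $Y\ge6$. Hence (18) holds for $f_0(\mathbf x)=\sum_j|x_j-\phi(0)|$.

*Step 2: the orbit under (ii).* Take $p=(1,1,-1,1,-1,-1)$. For $\tau\in[0,1]$, define $Y_j(\tau)=Y(j+\tau)$ by

$$
\begin{aligned}
Y_0&=7\tau-3\tau^2,&Y_1&=4+\tau-3\tau^2,&Y_2&=2-5\tau+3\tau^2,\\
Y_3&=\tau-3\tau^2,&Y_4&=-2-5\tau+3\tau^2,&Y_5&=-4+\tau+3\tau^2.
\end{aligned}
$$

These pieces form a periodic $C^1$ function as required in Lemma 4. Put $y_k=\frac h2Z(k)$ and

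$$\Delta(s)=\phi(s+y_2)+\phi(s+y_4)-\phi(s+y_0)-\phi(s+y_3).$$

We claim that $\Delta$ has a zero. Since $(Y(0),Y(2),Y(3),Y(4))=(0,2,0,-2)$, the value $\Delta(s)$ differs from $\phi(s+h)+\phi(s-h)-2\phi(s)$ by at most $648\mu h/\sigma$. By (ii), some second difference exceeds this in absolute value. We may assume it is positive, since otherwise we work with $J(-\cdot)$ and reflect the resulting problem. Thus $\Delta$ takes a positive value.

Let $S=y_2+y_4-y_0-y_3$. We use (13) and $g_t=m_{t-1}+(m_t-m_{t-1})/\alpha$, and sum over one period:

$$2S=\sum_{k=0}^5p_k(y_{k+1}-y_k)=-\frac\eta2\sum_tg_t(m_t+m_{t-1})=-\frac\eta4\sum_t(m_t+m_{t-1})^2.$$

The last sum is nonzero, since otherwise $g_t$ would alternate in sign. So $S<0$, and

$$\int_{-A}^A\Delta(s)\,ds=S\,[\phi(A)-\phi(-A)]+O(h^2/\sigma)\to-\infty\quad\text{as }A\to\infty.$$

Hence $\Delta$ also takes a negative value. Fix $s$ with $\Delta(s)=0$, and define

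$$f_0(\mathbf x)=\max_{0\le l\le5}\sum_{j=0}^5p_{j-l}\,x_j.$$

The six linear forms sum to zero and vanish at $\mathbf x^*$, so $f_0\ge0=f_0(\mathbf x^*)$.

By cyclic symmetry it suffices to prove (18) for $0\le t<N$, where $\hat{\mathbf g}_t=p$. We must show that $l=0$ attains the maximum. Put $\tau=\tau_t$ and $X_j=\phi(s+\frac h2Z(j+\tau))$. By (12), $p_j(\hat x_{t,j}-X_j)\ge0$. Since $p_j-p_{j-l}\in\{0,2p_j\}$, it is enough to show that $l=0$ attains the maximum at $(X_j)$. For $l=1,\dots,5$ in turn, this means

$$
\begin{gathered}
X_0+X_3\ge X_2+X_4,\qquad X_0+X_1\ge X_2+X_5,\qquad X_1\ge X_4,\\
X_0+X_3\ge X_4+X_5,\qquad X_1+X_3\ge X_2+X_5.
\end{gathered}
$$

On $[0,1]$ we have $Y_0-Y_5\ge4$, $\;Y_1-Y_2=Y_3-Y_4\ge2$ and $Y_1-Y_4\ge6$. As $\phi$ is increasing, $X_0\ge X_5$, $X_1\ge X_2$, $X_3\ge X_4$ and $X_1\ge X_4$. This settles $l=2,3,4$.

For $l=1$ and $\tau\ge\frac14$, we have $Y_0-Y_2\ge\frac58$, so $X_0\ge X_2$, which suffices. At $\tau=0$ the inequality is an equality, because $\Delta(s)=0$. For $\tau\le\frac14$, the functions $Y_0,Y_3$ lie above their values at $0$ by at least $\tau/4$, and $Y_2,Y_4$ lie below theirs by at least $\tau/4$. The Lipschitz bound on $Z-Y$ preserves these signs, so the inequality holds.

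The case $l=5$ is symmetric. For $\tau\le\frac34$, we use $Y_3-Y_5\ge\frac58$. At $\tau=1$, equality again follows from $\Delta(s)=0$. For $\tau\ge\frac34$, the functions $Y_1,Y_3$ lie above their values at $1$, and $Y_2,Y_5$ lie below theirs, each by at least $(1-\tau)/4$.

Finally, since the forms sum to zero, $6f_0(\hat{\mathbf x}_t)$ is at least the difference between the forms $l=0$ and $l=3$. This difference is $2(\hat x_{t,1}-\hat x_{t,4})\ge5h/L$, which proves (18).

*Step 3: starting from zero momentum.* We add a seventh coordinate and write $\mathbf w=(\mathbf x,z)$. Let $n=4N$ and $M=2\cdot10^4L/\sigma$, and note that $\eta\mu n=12h$. We prescribe the gradients

$$\mathbf g_t=\begin{cases}(\mathbf a,2M),&1\le t\le n,\\(\mathbf b,M),&n<t\le2n,\\(\hat{\mathbf g}_t,0),&t>2n,\end{cases}$$

and then construct a convex function that produces them.

We first choose $\mathbf a$ and $\mathbf b$. Let $\Pi_1\le\Pi_2$ be the products of $\beta_{2,t}$ over the first and second phases. Put $\kappa=(1-\Pi_2)/(\Pi_2(1-\Pi_1))\in[0,4]$, with $\kappa=0$ if $\Pi_1=1$. For $b_j\in[-1,1]$ and $a_j=(1+\kappa(1-b_j^2))^{1/2}$, we get

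$$v_{2n,j}=1,\qquad m_{2n,j}=(1-\beta^n)(\beta^na_j+b_j).$$

As $b_j$ varies, $m_{2n,j}$ covers $[0,1-\beta^{2n}]\supset[0,6\mu]$. Changing the signs of both $a_j$ and $b_j$ covers $[-6\mu,0]$. So we can arrange $m_{2n,j}=\hat m_{2n,j}$ with $|a_j|\le3$ and $|b_j|\le1$.

Choose $\mathbf x_1$ so that $\mathbf x_{2n+1}=\hat{\mathbf x}_{2n+1}$, and let $z_1=0$. Since $\hat g_{t,j}^2=1$, we have $v_{t,j}=1$ in the first six coordinates and $\mathbf x_t=\hat{\mathbf x}_t$ for all $t>2n$.

In these six coordinates $|m_{t,j}|\le24\mu$ and $v_{t,j}\ge\frac14$ at all times. So each dual step has length at most $48\eta\mu$, and the dual iterates stay within $1156h$ of $s$. Consequently,

$$\|\mathbf x_t-\mathbf x_k\|_\infty\le200\,\sigma^{-1}\eta\mu\min\{|t-k|,n\}\quad\text{for all }t,k\ge1.$$

The sequence $z_t$ is strictly decreasing. For $n/2\le t\le3n$, its momentum is at least $M(1-\beta^{n/2})\beta^n\ge M\mu$, and its second moment is at most $4M^2$. So $z_t-z_{t+1}\ge\eta\mu/(2L)$ in this range. For $k\in\{n+1,2n+1\}$ and all $t\ge1$, it follows that

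$$M|z_t-z_k|\ge\frac{M\eta\mu}{4L}\min\{|t-k|,n\}\ge4\|\mathbf x_t-\mathbf x_k\|_{\ell^1}.\tag{19}$$

Now define

$$
\begin{aligned}
\ell_2(\mathbf w)&=f_0(\mathbf x_{2n+1})+\langle(\mathbf b,M),\mathbf w-\mathbf w_{2n+1}\rangle,\\
\ell_1(\mathbf w)&=\ell_2(\mathbf w_{n+1})+\langle(\mathbf a,2M),\mathbf w-\mathbf w_{n+1}\rangle,\\
f(\mathbf w)&=\max\{\ell_1(\mathbf w),\ell_2(\mathbf w),f_0(\mathbf x)\}.
\end{aligned}
$$

By (19), $\ell_1(\mathbf w_t)-\ell_2(\mathbf w_t)$ is nonnegative for $t\le n$ and nonpositive afterwards. Likewise, $\ell_2(\mathbf w_t)-f_0(\mathbf x_t)$ is nonnegative for $t\le2n$ and nonpositive afterwards. Hence $\mathbf g_t\in\partial f(\mathbf w_t)$ for all $t$. The iterates are distinct, so this is a fixed selection of subgradients, and their entries are bounded by $2M\le G$.

For $t\le2n$, (19) also gives $f(\mathbf w_t)\ge\ell_2(\mathbf w_t)\ge f_0(\mathbf x_{2n+1})$. With (18), this shows that $f(\mathbf w_t)\ge h/(2L)$ for all $t$.

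The last momentum entry is at most $16M\mu$ for $t\le2n$, so $|z_{2n+1}|\le Ch$, where $C$ depends only on $\sigma$ and $L$. Thus $\ell_1$ and $\ell_2$ are at most $Ch$ at $(\mathbf x^*,0)$. For a large enough $C'=C'(\sigma,L)$, the point $\mathbf w^*=(\mathbf x^*,-C'h)$ has $f(\mathbf w^*)=0=\min f$. Finally, $\|\mathbf w_1-\mathbf w^*\|_{\ell^2}\le Ch\le1$ when $c_1$ is small enough. ■

***Proof of Theorem 2:*** For (a) we treat the three terms separately. Put $\beta=1-\alpha$. Consider $d=1$, $f(w)=|w-\phi(0)|$ and $\theta_1=\sigma$, with $g_t=\operatorname{sgn}\theta_t\in\{\pm1\}$. Then $v_t=1$, $|m_t|\le1$ and $f(w_t)\ge|\theta_t|/L$.

*The term $1/(\eta T)$.* We have $\theta_t\ge\sigma/2$ for $t\le1+\sigma/(2\eta)$. Hence $W_T\ge c\min\{1,1/(\eta T)\}$.

*The term $\eta$.* For $t\ge2$, $|\theta_{t+1}-(1+\beta)\theta_t+\beta\theta_{t-1}|=\eta\alpha$. So any three consecutive values of $|\theta_t|$ sum to at least $\eta\alpha/2$. Using $\theta_1=\sigma$ when $T\le2$, we obtain

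$$W_T\ge c\min\{1,\eta\alpha\}.\tag{20}$$

If $\alpha\max\{1,\eta\}>c_1$, this gives $W_T\ge c\min\{1,\eta\}$. Otherwise take the largest $N$ with $\alpha N^2\max\{1,\eta\}\le c_1$. Then $c_1\min\{1,\eta\}/12\le h\le c_1$, and Lemma 2(i) gives the same conclusion.

*The term $1/(\alpha T)$.* By the previous part we may assume $\eta\le\sigma/128$. In the one-dimensional example, let $\mathcal E_t=|\theta_t|+\frac\eta{2\alpha}m_{t-1}^2$. From $|\theta_{t+1}|\ge|\theta_t|-\eta g_tm_t$ and $\beta^2m_{t-1}^2=(m_t-\alpha g_t)^2$, we get

$$\mathcal E_{t+1}\ge\beta^2\mathcal E_t-\eta\alpha/2.$$

Thus $\mathcal E_t\ge\sigma/2$ for $t\le T':=\min\{T,\lceil1/(5\alpha)\rceil\}$.

Put $\kappa=(\sigma/(2\eta\alpha))^{1/2}\ge8$ and $n=\lfloor\kappa/4\rfloor$. Consider $n$ consecutive times in $[T']$. If $|\theta_t|<\sigma/4$ at one of them, then $|m_{t-1}|\ge\alpha\kappa$. The momentum changes by at most $2\alpha$ per step, so $\theta$ is then monotone on this block, with steps of at least $\eta\alpha\kappa/2$. The mean of $|\theta|$ over the block is therefore at least $n\eta\alpha\kappa/10\ge\sigma/160$. If there is no such time, the mean is at least $\sigma/4$.

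If $T'\ge n$, disjoint blocks cover at least half of $[T']$. If $T'<n$, then $|\theta_t-\sigma|\le\eta\alpha n^2\le\sigma/32$ on $[T']$. In both cases $\sum_{t\le T'}|\theta_t|\ge\sigma T'/320$. This completes the proof of (10).

For (b), let $h_*=c_2\min\{1,\chi_\nu(\eta/\alpha)\}$ with $c_2\le c_1$ to be chosen. If $\eta\alpha/3>h_*$, then (20) suffices. Otherwise take the largest $N$ with $h=\eta\alpha N^2/3\le h_*$. Then $h\ge h_*/4$, and

$$(\alpha N)^2=3h\alpha/\eta\le3c_2^{1-2\nu}h^{2\nu}.$$

For small $c_2$, this gives $10^4\alpha Nh/\sigma\le\lambda h^{1+\nu}\le\omega(h)$. Lemma 2(ii) yields $W_T\ge h_*/(8L)$. ■

***Proof of Corollary 2:*** The upper bound is (7), since $d\le7$ and $U_1\le L/2$. For $\nu=\frac12$, the lower bound follows from (10).

Let $h\le1$. For $\Psi^{(\epsilon)}$, the second difference of $\phi$ at $s=1+\epsilon$ equals $h/(1+\epsilon)$. For $\Psi^{[\nu]}$, the second difference at $s=0$ equals $h^{1+\nu}/(1+\nu)$. So (11) applies to both. It remains to note that, for every $\eta>0$,

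$$\frac1{\eta T}+\eta\ge T^{-\frac12},\qquad\max\Big\{\frac1{\eta T},\chi_\nu(\eta/\alpha)\Big\}\ge(\alpha T)^{-\frac1{2-2\nu}}.\qquad■$$

***Proof of Theorem 3:*** If (b) holds, then $\phi'=1/(J''\circ\phi)$ is Hölder continuous of order $\nu$ and at least $1/L$. So $\Psi$ is $\nu$-regular, and (7) gives (a).

Conversely, suppose that $W_T(T^{-\nu},\eta(T))\le AT^{-1/2}$ for all large $T$. By (10), $\nu\le\frac12$ and $\eta(T)\asymp T^{-1/2}$.

For small $\delta>0$, take $T=\lceil(9AL/\delta)^2\rceil$. Then $\eta=\eta(T)\asymp\delta$ and $\alpha=T^{-\nu}\asymp\delta^{2\nu}$. Let $N$ be the largest integer with $h=\eta\alpha N^2/3\le\delta$. We have

$$N\asymp\delta^{-\nu},\qquad h\ge\delta/4,\qquad\delta-h\le3h/N=O(\delta^{1+\nu}).$$

Since $h/(2L)>AT^{-1/2}$, condition (ii) of Lemma 2 must fail. Hence $\omega(h)=O(\alpha Nh)=O(\delta^{1+\nu})$. As $\omega$ is $2/\sigma$-Lipschitz, we conclude that $\omega(\delta)=O(\delta^{1+\nu})$.

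Let $Q_\delta(s)=(\phi(s+\delta)-\phi(s))/\delta$. Then

$$|Q_{2\delta}(s)-Q_\delta(s)|\le\frac{\omega(\delta)}{2\delta},\qquad|Q_\delta(s+\delta)-Q_\delta(s)|\le\frac{\omega(\delta)}\delta.$$

By the first inequality, $Q_{2^{-k}\delta}$ converges uniformly to a continuous function. This limit equals $\phi'$ almost everywhere. Since $\phi$ is Lipschitz, it follows that $\phi\in C^1$ and $\sup_s|Q_\delta(s)-\phi'(s)|=O(\delta^\nu)$.

The second inequality now gives $|\phi'(s+\delta)-\phi'(s)|=O(\delta^\nu)$ uniformly in $s$. Because $1/L\le\phi'\le1/\sigma$, the function $J''=1/(\phi'\circ J')$ is Hölder continuous of order $\nu$ on $\mathbb R$. ■

***Proof of Example 1:*** The five maps in 1) satisfy Assumption 1 with $\sigma=1$. Their intervals are, in order, $\mathbb R$, $(0,\infty)$, $(0,\infty)$, $(0,1)$ and $(-1,1)$. With $u=\phi(s)$, we have $|(\ln\phi')'(s)|=|J'''(u)|/J''(u)^2$. For the five maps this equals

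$$0,\qquad1,\qquad2u,\qquad|1-2u|,\qquad3|u|\sqrt{1-u^2},$$

and it vanishes on the quadratic continuations. So $\ln\phi'$ is $2$-Lipschitz, and (2) holds with $\nu=\frac12$ and $H=e^2-1$.

In 2), $\phi'$ jumps at $\pm(1+\epsilon)$. In 3), $\phi'\ge1$ and $|\phi'(s)-\phi'(s')|\le|s-s'|^\nu$, so (2) holds with $H=1$. ■
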